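\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Quasi-optimal Rates for Deep ReLU Networks\\ by Exact Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daws and Webster stated that an analytic function of $d$ variables can be approximated, with error exponentially small in $M^{1/d}$, by a ReLU network of complexity $O(M^{1+2/d})$ and depth $O(M^{1/d}\log M)$. We give a short, self-contained proof that uses no approximate multiplication. Our network is exactly the piecewise linear interpolant of a polynomial on an exponentially fine mesh, so no error has to be followed through its layers. The proof also removes the logarithm from the depth.
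\end{abstract}

\noindent\textbf{Keywords:} ReLU networks, analytic functions, piecewise linear interpolation

\section{Introduction}

We give a simpler proof of the main theorem of Daws and Webster \cite[Theorem~5]{DW}. The network is obtained by iterating a single identity, and its error is read off from a single inequality. Throughout, $Q=[0,1]^d$ and $\|\cdot\|$ is the supremum norm on $Q$, which dominates the $L^q$ norm of every probability measure on $Q$. The theorem concerns the following functions.

\begin{assumption}\label{as:u}
The function $u:Q\to\mathbb R$ has two properties.
\begin{enumerate}
\item It extends holomorphically to an open polyellipse containing $Q$.
\item It has an expansion $\sum_\nu c_\nu\Psi_\nu$ in tensor product polynomials with $|c_\nu|\le e^{-b(\nu)}$, where $b$ is as in Assumption~\ref{as:b} below.
\end{enumerate}
\end{assumption}

The function $b$ determines a number $|\mathcal P|\in(0,\infty)$. The theorem of \cite{DW} asserts that for every integer $M\ge1$ some ReLU network $u_{NN}$ satisfies
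\begin{equation}\label{eq:DW}
\begin{gathered}
\operatorname{complexity}(u_{NN})\le CM^{1+2/d},\qquad
\operatorname{depth}(u_{NN})\le 1+CM^{1/d}\log(M^{1/d}),\\
\|u-u_{NN}\|\le CM\exp\bigl(-(2M/|\mathcal P|)^{1/d}\bigr),
\end{gathered}
\end{equation}
with $C$ independent of $M$.

Our starting point is interpolation. Given a triangulation $\mathcal T$ of $Q$, let $I_{\mathcal T}f$ be the continuous function that is affine on each simplex and equals $f$ at the vertices. It depends linearly on $f$. If $y=\sum_v\lambda_v v$ is written as a convex combination of the vertices of a simplex containing it, then for any function $p$,
\[
u(y)-I_{\mathcal T}p(y)=\sum_v\lambda_v\bigl(u(y)-u(v)\bigr)+\sum_v\lambda_v\bigl(u(v)-p(v)\bigr).
\]
Hence, if all simplices have diameter at most $h$,
\begin{equation}\label{eq:error}
\|u-I_{\mathcal T}p\|\le h\operatorname{Lip}(u)+\|u-p\|.
\end{equation}
Diameters and $\operatorname{Lip}$ refer to the maximum norm on $\mathbb R^d$. We will show that, for a polynomial $p$ and a suitable mesh with $h=2^{-L}$, the function $I_{\mathcal T}p$ is itself a small network of depth $O(L)$. Inequality \eqref{eq:error} is then the entire error analysis.

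\subsection{Context and Related Works}

The proofs known to us of \eqref{eq:DW} and of comparable results \cite{EW,DW,OSZ,LSW} first replace $u$ by a polynomial and then imitate the arithmetic that evaluates it. Following Yarotsky \cite{Y} and Schwab and Zech \cite{SZ}, the imitation typically has four stages:
\begin{enumerate}
\item approximate $x^2$ by a sum of sawtooth functions;
\item derive an approximate product by polarization;
\item compose such products, in a tree if small depth is wanted, controlling the range and the error of every intermediate value;
\item bound the coefficients that multiply these errors, and choose the tolerances accordingly.
\end{enumerate}
In this way Opschoor, Schwab and Zech \cite{OSZ} obtain the smaller complexity $O(M^{1+1/d})$, again with a logarithmic factor in the depth, and they also approximate the gradient. We keep the classical polynomial approximation and replace all four stages by the identity in Lemma~\ref{lem:fold} and a count of nodes. The size of the coefficients of the polynomial plays no role.

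The ingredients of that identity have precedents. Folding the input is the device of Telgarsky \cite{T}. Yarotsky's network for $x^2$ is an exact interpolant, and He, Li and Xu \cite{HLX} interpret the network for $xy$ in the same way. Despr\'es and Ancellin \cite{DA} approximate univariate polynomials through a contractive functional equation. Exact realization of refinement iterates goes back to Daubechies et al.\ \cite{Dau}; see \cite{G} for two variables.

Two works are closest to ours. Huybrechs \cite{H} approximates $1,x,\dots,x^k$ simultaneously by folding and unfolding, without a multiplication network. He treats $e^{\pm x}$ and $xy$ similarly, and observes that folding propagates interpolation to the dyadic points. Bolorkhuu and Gantumur \cite{BG} use a Lipschitz bound to choose exactly between the two branches of a fold, for univariate refinement with a fixed mask. Lemma~\ref{lem:fold} is a variant of these constructions, with the choice of branch written as in McShane's extension formula \cite{McS}. Our contribution is to carry it out on triangulations in any dimension, with explicit dependence on the degree, and to combine it with \eqref{eq:error}. No result of these papers is assumed below.

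\subsection{Outline of Paper}

Section~\ref{sec:poly} defines $|\mathcal P|$ and proves the one fact we need about polynomials. Section~\ref{sec:net} builds the network and proves the theorem. Appendix~\ref{app} is not needed for \eqref{eq:DW}; it shows that the same identity also gives complexity $O(M^{1+1/d})$.

\section{Polynomial approximations}\label{sec:poly}

\subsection{Coefficient bounds}

The conditions on $b$ in \cite{DW} come from Tran, Webster and Zhang \cite{TWZ}. Here $|\nu|$ is the Euclidean norm.

\begin{assumption}\label{as:b}
The function $b:[0,\infty)^d\to\mathbb R$ is continuous with $b(0)=0$. The ratio $b(\tau\nu)/\tau$ is monotone in $\tau>0$, in the same direction for all $\nu$. There are $0<c_1<c_2$ with $c_1|\nu|<b(\nu)<c_2|\nu|$ for all large $|\nu|$.
\end{assumption}

The number $|\mathcal P|$ is the volume of the limiting set
\[
\mathcal P=\{\nu\in[0,\infty)^d:\ b(\tau\nu)\le\tau\text{ for all large }\tau\}.
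\]
Within the orthant, $\mathcal P$ lies between the balls of radii $1/c_2$ and $1/c_1$ about the origin. Thus $0<|\mathcal P|<\infty$, which is all we use about it.

\subsection{A Useful Estimate}

The next statement is a classical one, due to Bernstein. We include the usual proof.

\begin{proposition}\label{prop:poly}
Let $u$ satisfy Assumption~\ref{as:u}. There are $A>0$ and $\gamma\in(0,\log2]$ such that $\|u\|\le A$, $\operatorname{Lip}(u)\le A$, and for every $N\ge1$ some real polynomial $p_N$ of degree at most $N$ in each variable satisfies $\|u-p_N\|\le Ae^{-\gamma N}$.
\end{proposition}

\begin{proof}
The function $u$ is smooth near $Q$, hence bounded and Lipschitz on $Q$. Put $U(\theta)=u(y)$, where $y_j=(1+\cos\theta_j)/2$. For small $\gamma>0$, the periodic function $U$ is holomorphic and bounded, say by $B$, near the strip $\max_j|\operatorname{Im}\theta_j|\le2\gamma$. Shifting the contour in each variable bounds its Fourier coefficients by $Be^{-2\gamma|k|_1}$, $k\in\mathbb Z^d$. So on $\mathbb R^d$ the partial sum over $|k|_\infty\le N$ differs from $U$ by at most $Be^{-\gamma N}\sum_ke^{-\gamma|k|_1}$. Since $U$ is real and even in each variable, this partial sum is a real combination of the products $\prod_j\cos(k_j\theta_j)$ with $0\le k_j\le N$. Finally, $\cos(k_j\theta_j)$ is a polynomial of degree $k_j$ in $y_j$.
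\end{proof}

\section{Construction and Analysis of the interpolating Network}\label{sec:net}

Let $\sigma(x)=\max\{x,0\}$. As in \cite{DW}, a network is a directed acyclic graph. Each node other than an input computes an affine function of its predecessors, possibly followed by $\sigma$. The \emph{complexity} counts nodes and edges, and the \emph{depth} is the length of a longest path. If every hidden node is required to apply $\sigma$, the identity $x=\sigma(x)-\sigma(-x)$ achieves this at the same depth and at most four times the complexity. A minimum $\min\{x,x'\}=x-\sigma(x-x')$ costs complexity $6$ and depth $2$.

\subsection{The interpolating network}

Fix a direction $i$. For $t\in Q$, let $\phi_\pm(t)$ be the point $t$ with $t_i$ replaced by $(1\pm t_i)/2$. The affine maps $\phi_\pm$ send $Q$ onto its two halves. The \emph{doubling} of a triangulation $\mathcal T$ in direction $i$ is
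\[
\mathcal T'=\phi_+(\mathcal T)\cup\phi_-(\mathcal T).
\]
Its two halves are mirror images in the hyperplane $y_i=1/2$. They therefore match there, and $\mathcal T'$ is again a triangulation of $Q$.

\begin{lemma}\label{lem:fold}
Let $f:Q\to\mathbb R$, and let $K$ be any Lipschitz constant in the variable $y_i$ of the piecewise linear function $I_{\mathcal T'}f$. For $y\in Q$ put $r_\pm=\sigma(\pm(2y_i-1))$, and let $t\in Q$ be the point $y$ with $y_i$ replaced by $r_++r_-=|2y_i-1|$. Then
\begin{equation}\label{eq:fold}
I_{\mathcal T'}f(y)=\min\bigl\{\,I_{\mathcal T}(f\circ\phi_+)(t)+Kr_-\,,\ \ I_{\mathcal T}(f\circ\phi_-)(t)+Kr_+\,\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g=I_{\mathcal T'}f$. Then $I_{\mathcal T}(f\circ\phi_\pm)=g\circ\phi_\pm$, since both sides are affine on the simplices of $\mathcal T$ and agree at the vertices. From $2y_i-1=r_+-r_-$ we get $\phi_\pm(t)=y\pm r_\mp e_i$, where $e_i$ is the $i$th unit vector. So the entries of the minimum are $g(y\pm r_\mp e_i)+Kr_\mp$. Both are at least $g(y)$, and one equals $g(y)$ because $r_+$ or $r_-$ is zero.
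\end{proof}

Let $\mathcal T_0$ be the standard triangulation \cite{K} of $Q$ into the simplices $\{1\ge y_{\pi(1)}\ge\dots\ge y_{\pi(d)}\ge0\}$, where $\pi$ runs over all permutations. Its vertex set is $\{0,1\}^d$. Obtain $\mathcal T_1,\mathcal T_2,\dots$ by doubling in the directions $1,\dots,d,1,\dots,d,\dots$ in turn, and write $I_k=I_{\mathcal T_k}$. A doubling halves the extent of the simplices in its own direction and preserves it in the others. So the simplices of $\mathcal T_{dL}$ have diameter at most $2^{-L}$.

Call a set of multi-indices \emph{downward closed} if lowering a positive entry of a member gives a member.

\begin{lemma}\label{lem:net}
Let $N,L\ge1$, let $\Lambda\subset\{0,\dots,N\}^d$ be downward closed with $m\ge1$ elements, and let $p=\sum_{\nu\in\Lambda}a_\nu y^\nu$ have real coefficients. Then $I_{dL}p$ is computed exactly on $Q$ by a network of complexity at most $30\,dLNm$ and depth at most $8dL$.
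\end{lemma}

\begin{proof}
By induction on $k$, we build a network whose nodes include all $m$ functions $F_{k,\nu}=I_k(y^\nu)$, $\nu\in\Lambda$. To begin,
\begin{equation}\label{eq:base}
F_{0,0}=1,\qquad F_{0,\nu}(y)=\min\{y_j:\nu_j>0\}\quad(\nu\ne0),
\end{equation}
because this minimum is affine on each simplex of $\mathcal T_0$ and equals $y^\nu$ on $\{0,1\}^d$. This takes complexity at most $7dm$ and depth at most $2d$.

Suppose that $\mathcal T_{k+1}$ is the doubling of $\mathcal T_k$ in direction $i$. By the binomial theorem and the linearity of $I_k$, identity \eqref{eq:fold} for $f=y^\nu$ reads
\begin{equation}\label{eq:step}
F_{k+1,\nu}(y)=\min_{\pm}\Bigl\{Kr_\mp+2^{-\nu_i}\sum_{j=0}^{\nu_i}(\pm1)^j\binom{\nu_i}{j}F_{k,\,\nu-(\nu_i-j)e_i}(t)\Bigr\}.
\end{equation}
All indices on the right lie in $\Lambda$. So we compute $r_\pm$ and $t$, feed $t$ to a single copy of the previous network, and evaluate \eqref{eq:step} for each $\nu$. Computing $r_\pm$ and $t$ adds $7$ to the complexity. Each $\nu$ needs two affine nodes, with at most $N+2$ incoming edges apiece, and one minimum. The step therefore adds at most $7+(2N+12)m\le21Nm$ to the complexity and at most $5$ to the depth.

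After $dL$ steps, one output node forms $I_{dL}p=\sum_\nu a_\nu F_{dL,\nu}$. The total complexity is at most $7dm+21dLNm+2m\le30\,dLNm$, and the depth is at most $2d+5dL+1\le8dL$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $u$ satisfy Assumption~\ref{as:u} and let $\kappa>0$. There is a constant $C$ such that for every integer $M\ge1$ some ReLU network $u_{NN}$ with $d$ inputs satisfies
\[
\operatorname{complexity}(u_{NN})\le CM^{1+2/d},\qquad
\operatorname{depth}(u_{NN})\le CM^{1/d},\qquad
\|u-u_{NN}\|\le Ce^{-(\kappa M)^{1/d}}.
\]
For $\kappa=2/|\mathcal P|$, these networks also satisfy all three bounds in \eqref{eq:DW}.
\end{theorem}

\begin{proof}
Take $A$, $\gamma$ and $p_N$ from Proposition~\ref{prop:poly}. For $M=1$ use the zero network, whose depth is at most $1$ and whose error is at most $A$. For $M\ge2$ put
\[
N=\bigl\lceil(\kappa M)^{1/d}/\gamma\bigr\rceil,\qquad u_{NN}=I_{dN}\,p_N .
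\]
By \eqref{eq:error},
\[
\|u-u_{NN}\|\le A2^{-N}+Ae^{-\gamma N}\le2Ae^{-(\kappa M)^{1/d}}.
\]
Lemma~\ref{lem:net}, with $L=N$ and $\Lambda=\{0,\dots,N\}^d$, gives complexity at most $30d(N+1)^{d+2}$ and depth at most $8dN$. Since $N+1\le(2+\kappa^{1/d}/\gamma)M^{1/d}$, these are the claimed bounds. The depth bound in \eqref{eq:DW} follows, after enlarging $C$, because $\log(M^{1/d})\ge(\log2)/d$.
\end{proof}

The proof of \eqref{eq:DW} is now complete. The rest of this section compares the result with earlier ones.

\begin{remark}[Constants]
The constant $C$ depends only on $d,\kappa,A,\gamma$, and no normalization of the $\Psi_\nu$ was needed. The argument in \cite{DW} works with $\Psi_\nu$ of degree $\nu_j$ in $y_j$ and with $\|\Psi_\nu\|\le1$. In that case $A$ and $\gamma$ can be chosen in terms of $b$ and $d$ alone. Indeed, $b(\nu)\ge c_1|\nu|-c_0$ for some $c_0$, so truncating the expansion to $\{0,\dots,N\}^d$ leaves an error of at most $e^{c_0-c_1N/2}\sum_\nu e^{-c_1|\nu|/2}$. Also $\|u\|\le\sum_\nu e^{-b(\nu)}$, and Markov's inequality $\|\partial_j\Psi_\nu\|\le2\nu_j^2$ gives $\operatorname{Lip}(u)\le2\sum_\nu|\nu|^2e^{-b(\nu)}$.
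\end{remark}

\begin{remark}[Index sets]
The $M$-term tail estimate quoted in \cite{DW} has exponent $(M/((1+\epsilon)|\mathcal P|))^{1/d}$, so by itself it does not give the exponent in \eqref{eq:DW}. We reach that exponent by keeping a constant multiple of $M$ terms, which the statement permits. Lemma~\ref{lem:net} also applies directly to any downward closed quasi-optimal index set, with a constant that is only linear in $d$.
\end{remark}

\begin{remark}[Explicit parameters]
One may take $K=\nu_i$ in \eqref{eq:step}. Every simplex of $\mathcal T_0$ has an edge parallel to each axis, and doubling preserves this. So on each simplex $\partial_iF_{k+1,\nu}$ is a difference quotient of $y^\nu$ in $y_i$, and lies in $[0,\nu_i]$. Given $\Lambda$ and $L$, all hidden parameters are thus explicit, and only the output weights $a_\nu$ depend on $u$. If edges may join only consecutive layers, copying values forward adds $O(d^2L^2+dLm)$ to the complexity, and Theorem~\ref{thm:main} is unaffected.
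\end{remark}

In the supremum norm, the method also matches the complexity bound of \cite{OSZ}.

\begin{proposition}\label{prop:sparse}
Theorem~\ref{thm:main} remains true with the complexity bound $CM^{1+1/d}$.
\end{proposition}

Appendix~\ref{app} contains the proof.

\section{Conclusions}

The theorem of Daws and Webster follows from classical polynomial approximation and two elementary facts. Piecewise linear interpolation does not increase the supremum norm, and a fixed number of ReLU layers doubles the mesh on which all monomials are interpolated. Because the second fact is exact, the proof needs no product networks, factorizations or tolerances, and the depth is linear in the logarithm of the reciprocal error. The function $u$ enters only through \eqref{eq:error}, so the same networks convert any polynomial approximation rate for a Lipschitz function into a network approximation rate.

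\appendix

\section{Proof of Proposition~\ref{prop:sparse}}\label{app}

We replace monomials by exponentials, for which the sum in \eqref{eq:step} has a single term. Passing from one to the other by difference quotients is a standard device in the theory of shallow networks; see \cite{Mh}.

\begin{proof}
Write $E_a(y)=e^{a\cdot y}$. We claim that for every $a\in\mathbb R^d$ and $k\ge0$, one network of complexity and depth at most $C_d(k+1)$ computes all the functions $I_kE_{a'}$ with $a'=(\pm a_1,\dots,\pm a_d)$. Here $C_d$ depends only on $d$.

On $\{0,1\}^d$, any function agrees with a linear combination of the $2^d$ monomials $y^\nu$, $\nu\in\{0,1\}^d$. So the case $k=0$ follows from \eqref{eq:base}. For a doubling in direction $i$ we have $E_{a'}\circ\phi_\pm=e^{a'_i/2}E_{a''}$, where $a''$ is $a'$ with $a'_i$ replaced by $\pm a'_i/2$. Apply the induction hypothesis to $a$ with its $i$th entry halved, and then use \eqref{eq:fold} for each of the at most $2^d$ vectors $a'$. This adds $O(2^d)$ to the complexity and at most $5$ to the depth, which proves the claim.

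The case $M=1$ is as before. For $M\ge2$, take $N$ and $p_N$ as in the proof of Theorem~\ref{thm:main} and put
\[
q(y)=p_N\Bigl(\frac{e^{\eta y_1}-1}{\eta},\dots,\frac{e^{\eta y_d}-1}{\eta}\Bigr).
\]
As $\eta\to0$, the function $q$ tends to $p_N$ uniformly on $Q$. Fix $\eta>0$ with $\|q-p_N\|\le e^{-\gamma N}$. Expanding shows that $q$ is a linear combination of the $(N+1)^d$ functions $E_{\eta\nu}$, $\nu\in\{0,\dots,N\}^d$. By the claim, $u_{NN}=I_{dN}q$ is a network of complexity $O(N(N+1)^d)=O(M^{1+1/d})$ and depth $O(N)=O(M^{1/d})$. Its output weights may be very large, but \eqref{eq:error} does not involve them, and it gives
\[
\|u-u_{NN}\|\le A2^{-N}+(A+1)e^{-\gamma N}\le(2A+1)e^{-(\kappa M)^{1/d}}.\qedhere
\]
\end{proof}

\end{document}
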